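\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{enumitem}

\newcommand{\UP}{\blacktriangle}
\newcommand{\DOWN}{\blacktriangledown}
\newcommand{\Up}{\vartriangle}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\DM}{\mathrm{DM(RS)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\setlist[enumerate]{label={\rm (\roman*)}, topsep=2pt, itemsep=1pt}
\numberwithin{equation}{section}

\begin{document}

\title[Regular double Stone algebras of rough sets: a short proof]%
{A short proof of the characterisation of regular double Stone algebras
in completions of rough sets induced by reflexive relations}
\author{Claude}
\date{Autonomous unpublished manuscript}


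\begin{abstract}
Let DM(RS) be the completion of the ordered set RS of rough sets induced by a
reflexive relation. J\"arvinen and Radeleczki proved that DM(RS) is a regular
double Stone algebra on a completely distributive and spatial lattice exactly
when the upper approximations of the one-element sets form an irredundant
covering. We give a short proof, whose only fact about the completion is that
RS is join- and meet-dense in it. The proof shows that complete distributivity
and spatiality need not be assumed, and that in this case RS is a product of
two- and three-element chains. The same method gives short proofs of their
criteria for a completely distributive and spatial DM(RS) to be a regular
pseudocomplemented Kleene algebra or a Stone algebra.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

Stone algebras and Kleene algebras are distributive lattices with a negation
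weaker than Boolean complementation, and rough sets supply concrete models of
both. In this paper, we give a short proof of a theorem of J.~J\"arvinen and
S.~Radeleczki \cite{JarRad26} on regular double Stone algebras that arise from
reflexive relations.

Rough sets go back to Z.~Pawlak \cite{Pawl82}, who worked with equivalences.
His definitions make sense for any binary relation $R$ on a set $U$. Write
$R(u) := \{x \in U \mid (u,x) \in R\}$ for the \emph{neighbourhood} of $u$.
A set $X \subseteq U$ has the \emph{lower} and \emph{upper approximations}
\[
X^\DOWN := \{u \in U \mid R(u) \subseteq X\}
\quad \text{and} \quad
X^\UP := \{u \in U \mid R(u) \cap X \neq \emptyset\}.
\]
The pairs $(X^\DOWN, X^\UP)$ are the \emph{rough sets}. Under inclusion in both
coordinates, they form an ordered set $\RS$.

For an equivalence, $\RS$ is a Stone algebra by a result of J.~Pomyka{\l}a and
J.A.~Pomyka{\l}a \cite{PomPom88}, and even a regular double Stone algebra by a
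result of S.D.~Comer \cite{Comer93}. M.~Gehrke and E.~Walker \cite{GeWa92}
identified it as a product of copies of the chains $\mathbf{2}$ and
$\mathbf{3}$ with two and three elements. Quasiorders still give completely
distributive lattices \cite{JarRadVer09}, and so do tolerances induced by
irredundant coverings \cite{JarRad14}. For other tolerances, $\RS$ may fail to
be a lattice \cite{Jarvinen01}. One therefore passes to the Dedekind--MacNeille
completion $\DM$, which was described by D.~Umadevi \cite{Umadevi2015} and
studied for reflexive relations in \cite{JarRad23,JarRad25}.

J\"arvinen and Radeleczki call a reflexive relation a \emph{clinker
equivalence} if the covering $\{\{x\}^\UP \mid x \in U\}$ of $U$ is
irredundant. Their main result
\cite[Theorem~6.3 and Proposition~6.9]{JarRad26} says that these are exactly
the reflexive relations for which $\DM$ is a regular double Stone algebra on a
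completely distributive and spatial lattice. Their proof, the only earlier one
that we know, first characterises regularity and the Stone identity separately
\cite[Theorems~4.3 and~5.5]{JarRad26}. These steps rest on Umadevi's
description, a formula for pseudocomplements, and the results of
\cite{JarRad25} on completely join-irreducible elements, cores, complete
distributivity and spatiality.

Our proof needs none of these tools. For necessity, we show directly from the
axioms that the rough sets of two one-element sets are either equal or have
meet $0$. For sufficiency, we observe that a clinker equivalence orders its
rough sets in the same way as an ordinary equivalence does. The whole proof
consists of Lemma~\ref{lem:basic} and the proof of Theorem~\ref{thm:main}. It
also gives more: necessity requires no distributivity or spatiality, and every
clinker equivalence satisfies $\DM = \RS \cong \mathbf{2}^I \times
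\mathbf{3}^K$ for some sets $I$ and $K$.

Sections~\ref{sec:regular} and~\ref{sec:Stone} are not used for the main
theorem. They show that the same lemma, now together with Umadevi's
description, also yields the two separate characterisations.

\section{Rough sets and their completion} \label{sec:completion}

Throughout the paper, $R$ is a reflexive relation on a set $U$, which may be
infinite. We write $X^c := U \setminus X$ and
$\rho(X) := (X^\DOWN, X^\UP)$. The map $\rho$ is order-preserving, and
reflexivity gives $X^\DOWN \subseteq X \subseteq X^\UP$. Note that
\begin{equation} \label{eq:inverse}
u \in \{x\}^\UP \iff x \in R(u),
\end{equation}
so $\{x\}^\UP$ is the neighbourhood $\breve{R}(x)$ of $x$ under the inverse
relation. The families of all lower and all upper approximations are denoted by
$\wp(U)^\DOWN$ and $\wp(U)^\UP$. The members of $\wp(U)^\UP$ are the unions of
sets $\{x\}^\UP$.

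The completion $\DM$ is, up to isomorphism, the unique complete lattice that
contains $\RS$ as an ordered subset and in which each element is both a join
and a meet of rough sets \cite[Chapter~7]{Davey02}. Its bounds are
$0 = \rho(\emptyset)$ and $1 = \rho(U)$. For the main theorem, we need only the
following form of meet-density:
\begin{equation} \label{eq:D} \tag{D}
\text{if $\alpha \nleq \beta$ in $\DM$, then $\beta \leq \rho(Z)$ and
$\alpha \nleq \rho(Z)$ for some $Z \subseteq U$.}
\end{equation}

For $x \in U$, we set
\[ a_x := \rho(\{x\}) \quad \text{and} \quad m_x := \rho(\{x\}^c). \]
By reflexivity, $a_x \neq 0$ and $m_x \neq 1$. Also, $a_x \leq m_y$ whenever
$x \neq y$.

\begin{lemma} \label{lem:basic}
Let $x \in U$, $Z \subseteq U$, and $\alpha, \beta \in \DM$.
\begin{enumerate}
\item $a_x \leq \rho(Z)$ if and only if $\{x\}^\UP \subseteq Z^\UP$.
\item $a_x \leq \alpha$ or $\alpha \leq m_x$.
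\item If $\alpha \vee \beta = 1$, then $a_x \leq \alpha$ or $a_x \leq \beta$.
\item If $a_x \vee \beta = 1$, then $a_y \leq \beta$ for all $y \neq x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) One direction is trivial. Let $\{x\}^\UP \subseteq Z^\UP$. If
$\{x\}^\DOWN = \emptyset$, we are done. Otherwise $R(x) = \{x\}$, so
$x \in Z^\UP$ gives $x \in Z$, and hence $a_x \leq \rho(Z)$.

(ii) If $a_x \nleq \alpha$, choose $Y$ by \eqref{eq:D} with
$\alpha \leq \rho(Y)$ and $a_x \nleq \rho(Y)$. Then $x \notin Y$, so
$\alpha \leq \rho(Y) \leq m_x$.

(iii) Since $m_x \neq 1$, one of $\alpha$ and $\beta$ is not below $m_x$.
Apply (ii).

(iv) Since $a_x \leq m_y \neq 1$, we have $\beta \nleq m_y$. Apply (ii).
\end{proof}

\begin{remark}
The elements $a_x$ occur in \cite{JarRadVer09,JarRad25} as candidates for
join-irreducible elements. Here we do not need to know which of them are
irreducible. Claim (ii) resembles a splitting of a lattice in the sense of
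P.M.~Whitman \cite{Whitman43}, except that both alternatives may hold.
\end{remark}

\section{Regular double Stone algebra} \label{sec:main}

A \emph{double $p$-algebra} is a bounded lattice with operations $^*$ and $^+$
such that
\[
\alpha \wedge \beta = 0 \iff \beta \leq \alpha^*
\quad \text{and} \quad
\alpha \vee \beta = 1 \iff \beta \geq \alpha^+ .
\]
Following J.~Varlet \cite{Var72}, we call it \emph{regular} if
\begin{equation} \label{eq:M} \tag{M}
\alpha^* = \beta^* \text{ and } \alpha^+ = \beta^+ \text{ imply }
\alpha = \beta .
\end{equation}
It is a \emph{double Stone algebra} if it is distributive and satisfies
\begin{equation} \label{eq:S} \tag{S}
\alpha^* \vee \alpha^{**} = 1
\quad \text{and} \quad
\alpha^+ \wedge \alpha^{++} = 0 .
\end{equation}
A complete lattice is \emph{completely distributive} if arbitrary meets
distribute over arbitrary joins. An element $j$ is \emph{completely
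join-irreducible} if $j = \bigvee S$ forces $j \in S$, and the lattice is
\emph{spatial} if every element is a join of such elements.

Let us say that $w \in \{x\}^\UP$ is a \emph{private element} of $\{x\}^\UP$
if $w \in \{y\}^\UP$ implies $\{y\}^\UP = \{x\}^\UP$. The covering
$\{\{x\}^\UP \mid x \in U\}$ is \emph{irredundant}, that is, no member can be
left out, exactly when each member has a private element. The result in
\cite{JarRad26} is also phrased in terms of the \emph{core}
\[
\mathfrak{core}\breve{R}(x) := \{ w \in \{x\}^\UP \mid
\text{for all $y \in U$, $w \in \{y\}^\UP$ implies
$\{x\}^\UP \subseteq \{y\}^\UP$} \}.
\]
In the next theorem, the equivalence of (i), (iii) and (v) is the result of
J\"arvinen and Radeleczki.

\begin{theorem} \label{thm:main}
For a reflexive relation $R$ on $U$, the following are equivalent:
\begin{enumerate}
\item $\DM$ is a regular double Stone algebra on a completely distributive and
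spatial lattice.
\item $\DM$ is a double $p$-algebra satisfying \eqref{eq:M} and \eqref{eq:S}.
\item $R$ is a clinker equivalence.
\item $\RS \cong \mathbf{2}^I \times \mathbf{3}^K$ for some sets $I$ and $K$.
\item Every $\{x\}^\UP$ is an atom of $\wp(U)^\UP$, and every
$\mathfrak{core}\breve{R}(x)$ is nonempty.
\end{enumerate}
If these conditions hold, then $\DM = \RS$.
\end{theorem}

\begin{proof}
The implication $\mathrm{(i)}\Rightarrow\mathrm{(ii)}$ is trivial.

\medskip\noindent
$\mathrm{(ii)}\Rightarrow\mathrm{(iii)}$:
We first prove that
\begin{equation} \label{eq:disjoint}
a_x \wedge a_y \neq 0 \quad \text{implies} \quad a_x = a_y .
\end{equation}
Let $a_x \wedge a_y \neq 0$ and $x \neq y$. As $a_x^* \vee a_x^{**} = 1$ and
$a_y \nleq a_x^*$, Lemma~\ref{lem:basic}(iii) gives $a_y \leq a_x^{**}$, that
is, $a_x^* \leq a_y^*$. As $a_x^+ \vee a_x^{++} = 1$, it also gives
$a_x \leq a_x^+$ or $a_x \leq a_x^{++}$. But $a_y \leq a_x^+$ by
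Lemma~\ref{lem:basic}(iv), so the second case would yield
$a_x \wedge a_y \leq a_x^{++} \wedge a_x^+ = 0$. Hence
$a_x^+ = a_x \vee a_x^+ = 1$. By symmetry, $a_x^* = a_y^*$ and
$a_x^+ = 1 = a_y^+$, and \eqref{eq:M} proves \eqref{eq:disjoint}.

Now fix $x \in U$. Because $a_x \nleq a_x^*$, condition \eqref{eq:D} provides
$Z$ with $a_x^* \leq \rho(Z)$ and $a_x \nleq \rho(Z)$. By
Lemma~\ref{lem:basic}(i), there is $w \in \{x\}^\UP \setminus Z^\UP$. If
$\{y\}^\UP \neq \{x\}^\UP$, then $a_y \leq a_x^* \leq \rho(Z)$ by
\eqref{eq:disjoint}, and so $w \notin \{y\}^\UP$. Thus, $w$ is a private
element of $\{x\}^\UP$.

\medskip\noindent
$\mathrm{(iii)}\Rightarrow\mathrm{(iv)}$:
Let $E$ be the equivalence that relates $x$ and $y$ when
$\{x\}^\UP = \{y\}^\UP$. By \eqref{eq:inverse}, every neighbourhood $R(u)$ is a
union of $E$-classes. Every $E$-class is also a neighbourhood: the class of $x$
equals $R(w)$ for a private element $w$ of $\{x\}^\UP$.

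By definition, $\rho(X) \leq \rho(Y)$ means that
\begin{equation} \label{eq:order}
(N \subseteq X \Rightarrow N \subseteq Y)
\quad \text{and} \quad
(N \cap X \neq \emptyset \Rightarrow N \cap Y \neq \emptyset)
\end{equation}
for all neighbourhoods $N$. The sets $N$ satisfying \eqref{eq:order} are closed
under unions, so it is equivalent to require \eqref{eq:order} for all
$E$-classes $N$. For a class $N$, let $f_X(N)$ be $0$ if $X$ misses $N$, $1$ if
$X$ includes $N$, and $\frac12$ otherwise. Then \eqref{eq:order} says that
$f_X(N) \leq f_Y(N)$, so $\rho(X) \mapsto f_X$ is a well-defined
order-embedding. We can choose $X$ in each class independently, and the value
$\frac12$ is available exactly on the classes with more than one element. The
image is therefore $\mathbf{2}^I \times \mathbf{3}^K$, where $I$ consists of the
one-element classes and $K$ of the others.

\medskip\noindent
$\mathrm{(iv)}\Rightarrow\mathrm{(i)}$:
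Now $\RS$ is a complete lattice, so $\DM = \RS$. The chains $\mathbf{2}$ and
$\mathbf{3}$ are completely distributive and satisfy \eqref{eq:M} and
\eqref{eq:S}, with $(t^*,t^+) = (1,1),(0,1),(0,0)$ for $t = 0,\frac12,1$,
respectively. These properties pass to products, where all operations are
coordinatewise. The product is spatial, because the elements with exactly one
nonzero coordinate are completely join-irreducible and join-dense.

\medskip\noindent
$\mathrm{(iii)}\Leftrightarrow\mathrm{(v)}$:
The sets $\{x\}^\UP$ are all atoms if and only if none of them properly includes
another. This holds under both (iii) and (v). When it holds,
$\mathfrak{core}\breve{R}(x)$ is just the set of private elements of
$\{x\}^\UP$, so the two conditions agree.
\end{proof}

\begin{remark}
The map $\rho(X) \mapsto f_X$ is the familiar three-valued description behind
the theorem of Gehrke and Walker \cite{GeWa92}. An underlying equivalence of a
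clinker equivalence is mentioned informally in \cite[Example~6.8]{JarRad26}, and
the last step of the proof is essentially \cite[Proposition~6.5]{JarRad26}.
\end{remark}

\begin{example}
Let $U = \{1,2,3,4\}$, $R(1) = \{1,2\}$, $R(2) = R(3) = U$, and
$R(4) = \{3,4\}$. This relation is neither symmetric nor transitive. The sets
\[
\{1\}^\UP = \{2\}^\UP = \{1,2,3\}
\quad \text{and} \quad
\{3\}^\UP = \{4\}^\UP = \{2,3,4\}
\]
have the private elements $1$ and $4$. The $E$-classes are $R(1)$ and $R(4)$,
so $\RS \cong \mathbf{3} \times \mathbf{3}$. Since $(2,3)$ and $(3,2)$ both
belong to $R$, two classes can be linked in both directions, although the
informal description in \cite[Example~6.8]{JarRad26} excludes this.
\end{example}

\section{Regularity} \label{sec:regular}

From now on, we use Umadevi's description \cite{Umadevi2015} in the following
form; see also \cite[Section~2]{JarRad23}. The lattice $\DM$ is a complete
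sublattice of $\wp(U)^\DOWN \times \wp(U)^\UP$ containing $\RS$, its elements
$(A,B)$ satisfy $A \subseteq B$, and ${\sim}(A,B) := (B^c,A^c)$ is an
order-reversing involution on it. Hence the projections $\pi_1$ and $\pi_2$ onto
$\wp(U)^\DOWN$ and $\wp(U)^\UP$ are surjective complete homomorphisms, and
\begin{equation} \label{eq:bounds}
\alpha = 0 \iff \pi_2(\alpha) = \emptyset, \qquad
\alpha = 1 \iff \pi_1(\alpha) = U .
\end{equation}
We have ${\sim}\rho(X) = \rho(X^c)$, and in particular ${\sim}a_x = m_x$. By
density, every $\alpha \neq 0$ is above some $a_y$, and every $\alpha \neq 1$ is
below some $m_y$.

A \emph{Kleene algebra} is a bounded distributive lattice with an
order-reversing involution $\sim$ satisfying
$\alpha \wedge {\sim}\alpha \leq \beta \vee {\sim}\beta$. The inequality always
holds in $\DM$, because the left side has first coordinate $\emptyset$ and the
right side has second coordinate $U$ \cite[Lemma~2.1]{JarRad23}. Thus, a
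completely distributive $\DM$ is both a Kleene algebra and a double $p$-algebra.

Let $\mathcal{J}$ be the set of completely join-irreducible elements of a
complete lattice. It has \emph{at most two levels} if $j < k$ in $\mathcal{J}$
forces $j$ to be an atom. By \cite[Proposition~4.4]{JarRad18}, a
pseudocomplemented Kleene algebra on a completely distributive and spatial
lattice is regular exactly when $\mathcal{J}$ has at most two levels. We also
use Tarski's theorem that a complete Boolean lattice is completely distributive
if and only if it is atomic, in which case it is isomorphic to a power set
\cite[Chapter~10]{Davey02}.

\begin{theorem}[{\cite[Theorem~4.3]{JarRad26}}] \label{thm:regular}
For a reflexive relation $R$ on $U$, the following are equivalent:
\begin{enumerate}
\item $\DM$ is a regular pseudocomplemented Kleene algebra on a completely
distributive and spatial lattice.
\item $\DM$ is completely distributive and spatial, and $\mathcal{J}$ has at
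most two levels.
\item $\wp(U)^\UP$ is an atomic Boolean lattice.
\end{enumerate}
\end{theorem}

\begin{proof}
As in \cite{JarRad26}, the equivalence of (i) and (ii) is the general criterion
just quoted.

\medskip\noindent
$\mathrm{(i)}\Rightarrow\mathrm{(iii)}$:
Being the image of $\pi_2$, the lattice $\wp(U)^\UP$ is completely distributive.
It is enough to show that it is complemented. Let $\alpha \in \DM$ and
$\delta := \alpha \vee \alpha^*$. We prove that $a_x \leq \delta$ for all $x$.
Then $\pi_2(\delta) = U$, and $\pi_2(\alpha^*)$ is a complement of
$\pi_2(\alpha)$.

Put $\gamma := a_x \wedge \delta$. Since $\delta^* = 0$, we have
$\gamma^* = a_x^*$. Thus $\gamma \neq 0$, and $a_y \leq \gamma$ for some $y$. If
$y = x$, we are done, so let $y \neq x$. Applying $\sim$ to $a_y \leq a_x$ gives
$m_x \leq m_y$. Suppose that $a_x^+ \leq m_p$ for some $p$. Then
$a_x \vee a_x^+$ is below $m_p$ if $p \neq x$, and below $m_y$ if $p = x$. Both
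are impossible, so $a_x^+ = 1$. As $\gamma \leq a_x$, also $\gamma^+ = 1$, and
\eqref{eq:M} yields $a_x = \gamma \leq \delta$.

\medskip\noindent
$\mathrm{(iii)}\Rightarrow\mathrm{(i)}$:
The lattice $\wp(U)^\UP$ is isomorphic to a power set. So is $\wp(U)^\DOWN$,
which consists of the set complements of the members of $\wp(U)^\UP$. Hence
$\DM$ is isomorphic to a complete sublattice of a power set, and it is
completely distributive and spatial. For regularity, we follow the argument for
tolerances in \cite[Proposition~3.4]{JarRad18}. By \eqref{eq:bounds} and
surjectivity, $\pi_2(\alpha^*)$ is the pseudocomplement, and hence the Boolean
complement, of $\pi_2(\alpha)$. Dually, $\pi_1(\alpha^+)$ is the Boolean
complement of $\pi_1(\alpha)$. Thus, $\alpha^*$ and $\alpha^+$ determine both
coordinates of $\alpha$.
\end{proof}

\section{Stone algebra} \label{sec:Stone}

A pseudocomplemented distributive lattice is a \emph{Stone algebra} if it
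satisfies the \emph{Stone identity} $\alpha^* \vee \alpha^{**} = 1$. Let us call
an element $\gamma$ \emph{uniform} if any two nonzero elements below it have a
nonzero meet. This property is used for join-irreducible elements in
\cite[Lemma~5.1]{JarRad26}. In any pseudocomplemented lattice,
\begin{equation} \label{eq:uniform}
\gamma \text{ is uniform} \iff
\text{for every $\alpha$, $\gamma \leq \alpha^*$ or $\gamma \leq \alpha^{**}$.}
\end{equation}
Indeed, if both inequalities fail, then $\gamma \wedge \alpha$ and
$\gamma \wedge \alpha^*$ are nonzero and have meet $0$. Conversely, let
$\alpha, \beta \leq \gamma$ and $\alpha \wedge \beta = 0$. Then
$\gamma \leq \alpha^*$ forces $\alpha = 0$, and $\gamma \leq \alpha^{**}$ forces
$\beta = 0$.

Let $\wp(U)^\Up$ be the complete lattice of all unions of neighbourhoods. The
two conditions of \cite{JarRad26} are:
\begin{enumerate}[label={\rm (St\arabic*)}]
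\item If $\{x\}^\UP \cup \{y\}^\UP \subseteq \{p\}^\UP$, then
$\{z\}^\UP \subseteq \{x\}^\UP \cap \{y\}^\UP$ for some $z \in U$.
\item If $\{x\}^\UP \cup \{y\}^\UP \subseteq R(q)^\UP$ and $R(q)$ is completely
join-irreducible in $\wp(U)^\Up$, then
$\{z\}^\UP \subseteq \{x\}^\UP \cap \{y\}^\UP$ for some $z \in U$.
\end{enumerate}
Recall that each nonzero element is above some $a_x$. By
Lemma~\ref{lem:basic}(i), condition (St1) therefore says that every $a_p$ is
uniform. Likewise, (St2) says that $\rho(R(q))$ is uniform for every completely
join-irreducible $R(q)$.

The following theorem contains \cite[Theorem~5.5]{JarRad26}.

\begin{theorem} \label{thm:Stone}
Let $R$ be a reflexive relation such that $\DM$ is pseudocomplemented.
\begin{enumerate}
\item $\DM$ satisfies the Stone identity if and only if {\rm (St1)} holds.
\item If $\DM$ is distributive and spatial, then it is a Stone algebra if and
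only if {\rm (St2)} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The Stone identity implies (St1) by Lemma~\ref{lem:basic}(iii) and
\eqref{eq:uniform}. Conversely, assume (St1), fix $\alpha$, and let
$P := \{p \in U \mid a_p \leq \alpha^*\}$. Then
$P^\UP \subseteq \pi_2(\alpha^*)$, so $\rho(P) \wedge \alpha = 0$ by
\eqref{eq:bounds}, that is, $\rho(P) \leq \alpha^*$. By \eqref{eq:uniform},
$a_p \leq \alpha^{**}$ for all $p \in P^c$, and in the same way
$\rho(P^c) \leq \alpha^{**}$. Hence $\rho(P) \wedge \rho(P^c) = 0$. Applying
$\sim$, we obtain $1 = \rho(P^c) \vee \rho(P) \leq \alpha^{**} \vee \alpha^*$.

(ii) For $V \in \wp(U)^\Up$ and $Z \subseteq U$, we have
\[
V \subseteq Z \iff V^\DOWN \subseteq Z^\DOWN \iff \rho(V) \leq \rho(Z).
\]
By meet-density, $\rho$ embeds $\wp(U)^\Up$ into $\DM$ and takes unions to
joins. The map $V \mapsto V^\DOWN$ is an isomorphism from $\wp(U)^\Up$ onto
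$\wp(U)^\DOWN$, since $Z$ has the same lower approximation as the union of the
neighbourhoods included in $Z$.

Assume the Stone identity, fix $\alpha$, and let $R(q)$ be completely
join-irreducible. Then $R(q)^\DOWN$ is join-irreducible in the distributive
lattice $\wp(U)^\DOWN$. Hence $q \in R(q)^\DOWN \subseteq \pi_1(\beta)$ for
$\beta = \alpha^*$ or $\beta = \alpha^{**}$. Every $\rho(Z) \geq \beta$ then
satisfies $R(q) \subseteq Z$, so $\rho(R(q)) \leq \beta$ by \eqref{eq:D}. Now
\eqref{eq:uniform} gives (St2).

Conversely, assume (St2) and let $p \in U$. By spatiality, there is
$j \in \mathcal{J}$ with $j \nleq m_p$. Each $\rho(X)$ is the join of the
elements $\rho(R(q))$, $q \in X^\DOWN$, and $a_x$, $x \in X$, as a comparison of
coordinates shows (cf.\ \cite[Lemma~2.6]{JarRad25}). By join-density, $j$ has
one of these two forms. If $j = a_x$, then $x = p$, and
Lemma~\ref{lem:basic}(i) gives $q \in \{p\}^\UP \setminus \{p\}^{c\UP}$, that
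is, $R(q) = \{p\}$. So $j = \rho(R(q))$ for some $q$ in either case. The
embedding above shows that $R(q)$ is completely join-irreducible, and therefore
$j$ is uniform. As $a_p \leq j$ by Lemma~\ref{lem:basic}(ii), $a_p$ is uniform
too. Thus (St1) holds, and (i) applies.
\end{proof}

\section*{Concluding remarks}

For the necessity part of Theorem~\ref{thm:main}, it was enough to apply
regularity and the two Stone identities to the rough sets of one-element sets.
Distributivity, complete distributivity and spatiality then came out as
consequences. The theorem also shows that, although clinker equivalences are
more general than equivalences, they produce no new lattices: each of them has
the same ordered set of rough sets, up to isomorphism, as the equivalence $E$
constructed in the proof.

\end{document}
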